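\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\He}{\mathrm{He}}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\oo}{\mathsf o}
\newcommand{\hg}{\hat\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{w^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Self-Interaction Beats the Information Exponent:\\ Sharp Time / Batch Size Tradeoffs for One-Pass SGD with Two Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass SGD needs about $d^{\ell-1}$ samples to align a single neuron with a single-index target of information exponent $\ell\ge3$ in dimension $d$. This law is widely expected to hold at every finite width. We show that it fails at width two, and we find the law that replaces it. On the square loss, two randomly initialized neurons pair up and cancel each other. Most of the gradient noise then cancels as well, and what remains pushes the pair towards the target. For projected SGD we determine the weak recovery time up to constant factors, as a function of the learning rate and the batch size $n_b$. For generic activations and targets the sample complexity exponent is $4-3/(\ell-1)$, which is below four for every $\ell$. The number of steps is minimized at $n_b\approx d^{2-1/(\ell-1)}$, and for $\ell\ge4$ it grows polynomially with the batch size beyond that point. The effect does not need the projection: with batch size one, a constant learning rate and weight decay, two error-function units weakly recover the direction of every Hermite target $\He_\ell$, $\ell\ge2$, in $d^{4+\epsilon}$ steps. No sample is reused, the labels are not transformed, and the second layer is fixed.
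\end{abstract}

\section{Introduction}

Much of the theory of feature learning is organized around one prediction. On Gaussian inputs and with the square loss, one-pass stochastic gradient descent (SGD) should spend about $d^{\ell-1}$ samples on its initial plateau, where $\ell\ge3$ is the \emph{information exponent} of the target. This was proved for one neuron in \cite{bgj}, and it underlies the leap conjecture for general networks \cite{abm}. It also agrees with the view of SGD as a \emph{correlational} statistical query (CSQ) algorithm, for which $d^{\ell/2}$ samples are believed necessary \cite{dls}. Known ways past the CSQ rate modify the training, for instance by reusing data, changing the loss, or updating the layers in turn.

Arnaboldi, Dandi, Krzakala, Loureiro, Pesce and Stephan \cite{src} asked how this cost can be divided between the batch size $n_b$ and the number of steps $T$. For one neuron they proved that $T\approx d^{\ell-1}/n_b$ steps suffice up to $n_b\approx d^{\ell/2}$. They identified the \emph{self-interaction} of the network, the term $\frac12f^2$ of the square loss, as the obstacle to further progress. They also argued that the phase diagram does not change at finite width, and left its analysis open \cite[App.~D.3]{src}.

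We settle the first open case, that of two neurons, and find a different diagram. Here the self-interaction brings the network to a manifold on which it computes the zero function. Along that manifold the population gradient is much weaker than for one neuron. The sampling noise is weaker too, and it produces a drift that depends on the \emph{squared} labels. For large $\ell$ this drift is what finds the target. Unmodified SGD is therefore not bound by the information exponent, and a large batch, which removes the noise, slows it down.

\section{Setting, contributions, and related works}

We study the two-layer network
\begin{equation}\label{eq:net}
f(z)=\sigma(\ip{w_1}{z})-\sigma(\ip{w_2}{z}),
\end{equation}
where $w_1,w_2$ are initially independent and uniform on the unit sphere. This is the model of \cite{src} with width two and second layer $(1,-1)$, the factor $1/2$ being absorbed in $\sigma$. For odd $\sigma$, the substitution $w_2\to-w_2$ gives the second layer $(1,1)$ used there.

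\paragraph{Data model ---} Inputs are $z\sim\mathcal N(0,I_d)$ and $\ws$ is a fixed unit vector. The label $y$ is $h^\star(\ip{\ws}{z})$ plus independent centered Gaussian noise of fixed variance, possibly zero.

\paragraph{Hardness of the learning task ---} With $u\sim\mathcal N(0,1)$ and $\He_k$ the monic Hermite polynomials, put
\[
c_k=\E[\sigma(u)\He_k(u)],\qquad c_k^\star=\E[h^\star(u)\He_k(u)],\qquad \beta_k=\E[y^2\He_k(\ip{\ws}{z})].
\]
The information exponent is $\ell=\min\{k\ge0:c_k^\star\ne0\}$.

\paragraph{Training algorithm ---} Step $t$ draws $n_b$ fresh samples and forms $\mathcal L_t=\frac1{2n_b}\sum_i(y^i-f(z^i))^2$. Both neurons are updated simultaneously, either by the projected SGD of \cite{src} or by SGD with weight decay:
\begin{align}
w_j&\leftarrow (w_j-\gamma\nabla_{w_j}\mathcal L_t)/\|w_j-\gamma\nabla_{w_j}\mathcal L_t\|,\tag{P}\\
w_j&\leftarrow w_j-\gamma\nabla_{w_j}\mathcal L_t-\gamma\lambda w_j.\tag{W}
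\end{align}
The population risk is $\mathcal R=\frac12\E(y-f(z))^2$. The zero function has risk $\beta_0/2$.

\paragraph{High-dimensional regime ---} We let $d\to\infty$ with $\gamma\asymp d^{-\delta}$ and $n_b\asymp d^\mu$. The noise level is measured by the \emph{temperature}
\[
\tau=\gamma/n_b\asymp d^{-\kappa},\qquad\kappa=\delta+\mu .
\]
We always assume $\delta>0$, $\mu\ge0$ and $\kappa>1$. In this regime SGD tracks the population gradient flow as long as $\gamma t$ stays bounded. We write $X=\Theta_\Prob(x_d)$ if $X/x_d$ and $x_d/X$ are both bounded in probability. ``With high probability'' means with probability tending to one.

\begin{definition}[Weak recovery]
For $\eta\in(0,1)$ independent of $d$, let $t_\eta$ be the first step at which $\max_j|\ip{w_j}{\ws}|/\|w_j\|\ge\eta$.
\end{definition}

Our \textbf{main contributions} are as follows.
\begin{itemize}
\item For (P) we find a critical temperature. Below it we determine $t_\eta$ up to constants, and above it $t_\eta$ is superpolynomial (Theorem~\ref{thm:P}).
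\item In the generic case the sample exponent is $4-3/(\ell-1)$. This is smaller than $\ell-1$ for $\ell\ge5$, and smaller than the CSQ exponent $\ell/2$ for $\ell\ge8$.
\item The optimal number of steps is not monotone in the batch size, even when the learning rate is tuned for each batch size (Corollary~\ref{cor}).
\item The information exponent is also beaten by (W), whose update is affine in the labels. This holds even when the population risk does not depend on $\ws$ (Theorem~\ref{thm:W}).
\end{itemize}

\paragraph{Other related works ---} Smoothing the loss attains $d^{\ell/2}$ samples \cite{dngl}, and similar rates follow from averaging the iterates of Langevin dynamics \cite{wdl}. The CSQ rate is beaten by reusing samples \cite{dandi,losw,repetita} and by transforming the labels or the loss \cite{dplb,jms,chen}. Tsiolis, Mousavi-Hosseini and Erdogdu \cite{tme} generate the squared label by updating the two layers in turn on the same sample. They need a large second-layer learning rate, and the information exponent returns when that rate is small. Several of these methods use $\tilde O(d)$ samples on the targets considered here, which is fewer than we do. Our subject is the algorithm that they were designed to improve on.

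For that algorithm, the existing evidence pointed the other way. For phase retrieval, \cite{mediocrity} found that width changes only constant factors. Barzilai and Shamir \cite{bs} proved $\tilde\Omega(d^{\ell-1})$ lower bounds for vanilla SGD through a general theorem that needs a ``gradient condition number'' to stay controlled. Our results are consistent with theirs: from a standard initialization, the square loss itself drives that number to order $1/(\tau d)$. A slowdown caused by redundant neurons was shown in \cite{xd}, for the final convergence of gradient descent.

That noise induces a drift along a manifold of minimizers is known in fixed dimension as $\gamma\to0$ \cite{katz,blanc,lwa}. We build on this idea, and on the perturbed test function method \cite{kushner}. Those results do not track the dimension. Here the exponents come from a competition between terms of different orders in $\tau$, at overlaps that vanish with $d$.

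\section{Time / Complexity tradeoffs}

\subsection{Weak recovery with projected SGD}

\begin{assumption}[Regularity]\label{as:reg}
The activation $\sigma$ is smooth, and each of its derivatives of order at least one is bounded. The link $h^\star$ is measurable and has polynomial growth.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nd}
We have $3\le\ell<\infty$, $c_1\ne0$ and $c_\ell\ne0$.
\end{assumption}

No sign condition on $c_\ell c_\ell^\star$ or on the initial overlaps is needed. Three constants govern the dynamics:
\begin{equation}\label{eq:const}
b_0=-\beta_1\E[u\,\sigma'(u)^2],\qquad b_1=-\beta_2\E[u^2\sigma'(u)^2],\qquad A=\frac{(c_\ell c_\ell^\star)^2}{2(\ell-1)!\,(\ell-2)!\;\E[\sigma'(u)^2]} .
\end{equation}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llccc}
\toprule
&Case&$\kappa_c$&$\T$&Sample exponent\\
\midrule
(i)&$b_0\ne0$&$2-\frac1{\ell-1}$&$\tau^{-\frac{2\ell-4}{2\ell-3}}\wedge d^{\ell-2}$&$4-\frac3{\ell-1}$\\
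(ii)&$b_0=0,\ b_1>0$&$2\wedge\frac\ell2$&$(\tau^{-1}\log d)\wedge d^{\ell-2}$&$4\wedge(\frac{3\ell}2-2)$\\
(iii)&$b_0=0,\ b_1<0$&$(\ell-2)\vee\frac\ell2$&$d^{\ell-2}$&$(2\ell-4)\vee(\frac{3\ell}2-2)$\\
\bottomrule
\end{tabular}
\caption{Critical exponent and time scale. The last column is the limit of the exponent of the sample size $n_b\T/\gamma=\T/\tau$ as $\kappa\downarrow\kappa_c$.}
\label{tab}
\end{table}

\begin{theorem}[Projected SGD]\label{thm:P}
Run (P) under Assumptions \ref{as:reg} and \ref{as:nd}, with $(b_0,b_1)\ne(0,0)$. Let $\kappa_c$ and $\T$ be given by Table~\ref{tab}. There is $c>0$ such that, for all sufficiently small $\eta>0$:
\begin{enumerate}
\item[(a)] If $\kappa>\kappa_c$, then $t_\eta=\Theta_\Prob(\T/\gamma)$. With high probability the risk at step $t_\eta$ is at most $\beta_0/2-c\eta^{2\ell-2}$.
\item[(b)] If $1<\kappa<\kappa_c$, then $\Prob(t_\eta\le d^{C})\to0$ for every constant $C$.
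\item[(c)] In case (i) with $\kappa_c<\kappa<\ell-\frac32$, the ratio $\gamma t_\eta/\T$ converges in probability to $\int_0^\infty(|b_0|+Ax^{2\ell-3})^{-1}dx$.
\end{enumerate}
\end{theorem}

Outside the line $\kappa=\kappa_c$, the theorem determines the time exponent $\theta=\lim\log_dt_\eta\in(0,\infty]$. For fixed $\mu$ it increases with $\delta$ on $\{\kappa>\kappa_c\}$. Letting $\delta\downarrow(\kappa_c-\mu)\vee0$ gives the optimal tradeoff.

\begin{corollary}[Time / batch size tradeoff]\label{cor}
In case (i), the infimum of $\theta$ over all $\delta>0$ with $\delta+\mu\in(1,\infty)\setminus\{\kappa_c\}$ is
\[
\theta^\star(\mu)=\begin{cases}
4-\frac3{\ell-1}-\mu&\text{if }\ \mu\le2-\frac1{\ell-1},\\[2pt]
\frac{2\ell-4}{2\ell-3}\,\mu&\text{if }\ 2-\frac1{\ell-1}\le\mu\le\ell-\frac32,\\[2pt]
\ell-2&\text{if }\ \mu\ge\ell-\frac32 .
\end{cases}
\]
Its minimum is $2-\frac2{\ell-1}$, attained at $\mu=2-\frac1{\ell-1}$.
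\end{corollary}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.5,yscale=0.65]
\draw[->] (0,0)--(5.5,0) node[right]{$\mu=\log_d n_b$};
\draw[->] (0,0)--(0,5.5) node[above]{$\theta=\log_d T$};
\foreach \k in {1,...,5}{\draw (\k,0.1)--(\k,-0.1) node[below]{\small$\k$};\draw (0.04,\k)--(-0.04,\k) node[left]{\small$\k$};}
\draw[dashed] (0,5)--(3,2)--(5,2) node[right]{one neuron};
\draw[very thick] (0,3.4)--(1.8,1.6)--(4.5,4)--(5,4) node[right]{two neurons};
\end{tikzpicture}
\caption{Projected SGD on the square loss for $\ell=6$. Solid: Corollary~\ref{cor}. Dashed: the guarantee of \cite[Theorem~1]{src}.}
\label{fig}
\end{figure}

\subsection{Illustration of Theorem \ref{thm:P}}

Case (i) is generic. For example, $h^\star=\He_\ell+\He_{\ell+1}$ has $\beta_1=2(\ell+1)!$. For a shifted sigmoid, $c_1$, $c_\ell$ and $\E[u\sigma'(u)^2]$ are nonzero analytic functions of the shift, so almost every shift works. Figure~\ref{fig} shows three regimes.

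\paragraph{Linear speedup ---} For $\mu<\kappa_c$, the learning rate can grow with the batch at fixed temperature. The number of steps is then proportional to $1/n_b$.

\paragraph{Too little noise ---} For $\kappa_c<\mu<\ell-\frac32$, a vanishing learning rate cannot keep the temperature near its critical value. The noise is what drives the escape, so larger batches cost more steps.

\paragraph{Gradient flow ---} For $\mu>\ell-\frac32$ the noise no longer matters, and $\gamma t_\eta$ is of order $d^{\ell-2}$. This is the square of the one-neuron value, as if the information exponent were $2\ell-2$.

\paragraph{Odd activations ---} These have $b_0=0$. Take the error function and an odd $\ell\ge5$, so that the network may be written with the second layer $(1,1)$ of \cite{src}. A link supported in $[-1,1]$ has $\beta_2<0$ and sample exponent $4$. The link $\He_\ell$ has $\beta_2=2\ell\cdot\ell!>0$ and sample exponent $2\ell-4$. The prediction $\ell-1$ thus fails in both directions. The experiment supporting it in \cite[App.~D.3]{src} uses $\sigma=\He_3$, which has $c_1=0$ and lies outside our assumptions.

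\subsection{Weak recovery without projection}

The projection is a nonlinear function of the gradient, so one may suspect that it causes the effect. The next theorem removes it. The network is the soft committee machine of \cite{ss} with two units.

\begin{theorem}[SGD with weight decay]\label{thm:W}
Let $\sigma(u)=\frac12\operatorname{erf}(u/\sqrt2)$, and let $h^\star$ satisfy Assumption~\ref{as:reg}, $c_1^\star=0$ and $\beta_2>0$. Let $\ell\ge3$ now denote the information exponent of the odd part of $h^\star$, with $\ell=\infty$ if $h^\star$ is even. Run (W) with $\kappa>2$ and $\lambda=\lambda_0\tau d$, where $0<\lambda_0<\beta_0/(4\pi)$. Then, for all sufficiently small $\eta>0$,
\[
t_\eta=\Theta_\Prob\big(\gamma^{-1}\min\{\tau^{-1}\log d,\ d^{\ell-2}\}\big).
\]
If $\ell<\infty$, the risk bound of Theorem~\ref{thm:P}(a) also holds.
\end{theorem}

With $n_b=1$ and $\gamma=d^{-2-\epsilon/3}$, every $\He_k$ with $k\ge2$ is weakly recovered within $d^{4+\epsilon}$ steps. For even $k$ the network is odd and the target is even, so $\mathcal R$ does not depend on $\ws$. All the information about $\ws$ then arrives through the sampling noise.

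\section{Asymptotic description of the paired dynamics}

\paragraph{Sufficient statistics ---} Let $s=\frac12(w_1+w_2)$, $v=\frac12(w_1-w_2)$, and
\begin{gather*}
R=\|s\|,\qquad e=s/R,\qquad m=\ip{e}{\ws},\qquad a=\ws-me,\\
x=\ip va,\qquad\xi=\ip ve,\qquad\rho=\|v\|^2,\qquad\rho^\circ=\rho-x^2-\xi^2 .
\end{gather*}
Define $F$ by $\E[y\,\sigma(\ip wz)]=F(\ip w\ws,\|w\|^2)$. It is smooth on $\{(M,Q):M^2<Q\}$, and Mehler's formula gives
\begin{equation}\label{eq:F}
F(M,Q)=M^\ell\tilde F(M,Q),\qquad\tilde F\text{ smooth},\qquad\tilde F(0,Q)=c_\ell^\star\,\E[\sigma^{(\ell)}(\sqrt Qu)]/\ell! .
\end{equation}
In Theorem~\ref{thm:W}, $F$ involves only the odd part of $h^\star$. There $\E[\sigma^{(\ell)}(\sqrt Qu)]=\sigma^{(\ell)}(0)(1+Q)^{-\ell/2}\ne0$, since $\ell$ is odd. If $\ell=\infty$ then $F=0$, and we read $|m|^\infty$ as $0$. Partial derivatives $F_1,F_2,F_{11},\dots$ are evaluated at $(Rm,R^2)$ unless stated otherwise. We also need
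\[
\alpha=\E[\sigma'(Ru)^2],\qquad\alpha_2=\E[((\sigma')^2)''(Ru)],\qquad\alpha_1=\alpha+R^2\alpha_2=\E[u^2\sigma'(Ru)^2].
\]

\paragraph{The tube ---} Once the neurons have paired, $v$ fluctuates rapidly, with $\rho^\circ$ of order $\eps:=\tau d$, while $m$ moves slowly. Fix a small $\iota>0$ and set $\omega=d^\iota\sqrt\tau$, $\hg=d^{-\iota}\sqrt\gamma$ and
\[
B=|m|^{\ell-1}+\omega,\quad H=|m|^{\ell-2}+\omega+\eps,\quad K=|m|^{\ell-2}+\sqrt\eps,\quad G=HK+|m|^\ell,\quad\bar\rho=\eps+B^2 .
\]
Here $B$ is the scale of $x$ and $\xi$, and $\bar\rho$ is the scale of $\rho$. The other three quantities appear only in error terms. The normalized fast variables are
\[
Z_1=\frac{x-F_1/(2\alpha)}B,\qquad Z_2=\frac\xi B,\qquad Z_3=\frac{\rho^\circ-\beta_0\eps/4}{\bar\rho}.
\]
Given constants $\eta_0>0$ and $0<R_-<\frac14$, $R_+>4$, the \emph{tube of width $\vartheta$} is the set where
\[
\max_i|Z_i|\le\vartheta,\qquad|m|\le\eta_0\wedge(\eps\sqrt d)^{-1},\qquad R\in[R_-,R_+].
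\]
We write $\E_t$ for expectation given the past at step $t$, and $\Delta X=X_{t+1}-X_t$. The notation $X=O_t(\mathsf a)$ means $(\E_t|X|^q)^{1/q}\le C_q\mathsf a$ for every $q\ge1$.

\begin{proposition}[Effective equation]\label{prop}
In the setting of either theorem, let $\vartheta\le1\wedge\beta_0/8$ and let $\eta_0$ be small. There is a function $\tilde m$ of the weights such that, in the tube, $\tilde m=m+O(BK)$, $\Delta\tilde m=O_t(\hg BK)$ and
\begin{equation}\label{eq:eff}
\gamma^{-1}\E_t\Delta\tilde m=\tau(b_0+b_1m)+Am^{2\ell-3}-\Gamma_t\,\eps^2m+O(BG+\tau m^2+m^{2\ell-2}),
\end{equation}
with $\Gamma_t\asymp1$. For (P) the coefficients are those of \eqref{eq:const}. For (W), $b_0=0$, and $b_1,A$ are functions of $R$ bounded between positive constants.
\end{proposition}

The first term is the noise-induced drift. It comes from the covariance of the gradient noise between the directions $e$ and $a$, which involves $y^2$. The second term is what survives of the population gradient. The third is the entropic pull towards $m=0$. For one neuron this pull is of order $\eps m$, and it hides any drift of order $\tau=\eps/d$. Pairing reduces it to $\eps^2m$, so the noise-induced drift wins at low temperature.

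In case (i) the first two terms balance at $m=\tau^{1/(2\ell-3)}$. The third is negligible there exactly when $\kappa>2-1/(\ell-1)$.

\section{Conclusions}

For two neurons, the self-interaction of the square loss changes the sample exponent, the critical batch size and the shape of the time / batch size tradeoff. It also lets one-pass SGD use information that is absent from the population gradient.

Our results concern weak recovery, with a fixed second layer that allows exact cancellation. They do not cover $\delta\le0$, $\kappa\le1$, the critical line, or the case $b_0=b_1=0$. The main open question is what happens at larger widths, where several pairs may form and interact.

\appendix
\section{Proof of Theorems \ref{thm:P} and \ref{thm:W}}

\subsection{Preliminaries}

\paragraph{Notation ---} A prime on a state variable denotes its value after one step. Implied constants may depend on the model, on $R_\pm$, and on an upper bound $\vartheta_1\ge1$ for the width of the tube. They do not depend on $d$, on $\vartheta\le\vartheta_1$, or on $\eta_0$, which is always taken small in terms of the other constants. We use $\vartheta_1=1$ except in one step of Lemma~\ref{lem:tube}.

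Take $\iota$ so small that $\sqrt\gamma+\sqrt\eps+d^{-1/2}\le d^{-3\iota}$ for large $d$. It is decreased further in Section~\ref{sec:end}. Put $\nu=\sqrt{\gamma\tau}=\hg\omega$ and $\oo=|m|+d^{-\iota}$. Since $\ell\ge3$,
\begin{equation}\label{eq:rel}
\sqrt\tau\le B\le H\lesssim K\lesssim\oo,\quad\sqrt{\bar\rho}\lesssim K,\quad\bar\rho+K^2+G\lesssim B+\eps\lesssim H,\quad\nu\le\hg B,\quad\gamma\le\hg .
\end{equation}
In the tube $|m|\eps^{3/2}\le\sqrt\tau=d^{-\iota}\omega$. Together with $|m|H\le B+|m|\eps$ and the definition of the tube, this gives
\begin{equation}\label{eq:rel2}
|x|+|\xi|\lesssim B,\qquad\rho\lesssim\bar\rho,\qquad|m|G\lesssim\oo B,\qquad|m|\eps^2\le BK .
\end{equation}
We use \eqref{eq:rel} and \eqref{eq:rel2} throughout to simplify error terms.

\paragraph{The update ---} Let $S=\ip sz$, $V=\ip vz$ and $\sigma'_\pm=\frac12(\sigma'(S+V)\pm\sigma'(S-V))$. Let $g_\pm$ be the batch average of $(y-f(z))\sigma'_\pm z$. Put $\bar g_\pm=\E_tg_\pm$, $\zeta_\pm=\gamma(g_\pm-\bar g_\pm)$, and
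\[
\bar s=s+\gamma\bar g_-,\qquad\tilde s=\bar s+\zeta_-,\qquad\bar v=v+\gamma\bar g_+,\qquad\tilde v=\bar v+\zeta_+ .
\]
The gradient step sends $w_{1,2}$ to $\tilde s\pm\tilde v$. Both algorithms therefore take the form
\begin{equation}\label{eq:upd}
s'=\Lambda(\tilde s-\psi\tilde v),\qquad v'=\Lambda(\tilde v-\psi\tilde s).
\end{equation}
For (P), with $N_{1,2}=\|\tilde s\pm\tilde v\|$,
\[
\Lambda=\tfrac12(N_1^{-1}+N_2^{-1}),\qquad\psi=4\ip{\tilde s}{\tilde v}/(N_1+N_2)^2,
\]
and at all times $\xi=0$ and $R^2=1-\rho$. For (W), $\psi=0$ and $\Lambda=1-\gamma\lambda$, after multiplying $\gamma$ and $\lambda$ by factors $1+o(1)$. In that case $\kappa>2$, so also $\eps\lesssim\sqrt\tau\le B$.

We have $|\sigma'_+-\sigma'(S)|+|\sigma'_-|+|f|\lesssim|V|$. Suppose $\rho\lesssim1$, and let $b$ be a unit vector determined by the past. The Marcinkiewicz--Zygmund inequality, followed by summation over a basis, gives
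\begin{equation}\label{eq:noise}
\ip{\zeta_+}b=O_t(\nu),\quad\ip{\zeta_-}b=O_t(\nu\sqrt\rho),\quad\|\zeta_+\|^2=O_t(\gamma\eps),\quad\|\zeta_-\|^2=O_t(\gamma\eps\rho).
\end{equation}
The event $\|\zeta_+\|+\|\zeta_-\|>\gamma^{1/4}$ thus has superpolynomially small probability. We set $\zeta_\pm=0$ on it. With high probability this does not alter a trajectory of polynomial length. It changes moments by less than any power of $d$, which our error terms absorb. All Taylor expansions below are then uniform.

\paragraph{Increments ---} We write $X=\I(\mathsf a)$ if $X=O_t(\hg\mathsf a)$ and $\E_tX=O(\gamma\mathsf a)$. Three rules are immediate.
\begin{itemize}
\item A centered $O_t(\hg\mathsf a)$ variable is $\I(\mathsf a)$, and so is any $O_t(\gamma\mathsf a)$ variable.
\item $O_t(\hg\mathsf a)\,O_t(\hg\mathsf b)=O_t(\gamma d^{-2\iota}\mathsf{ab})$. Hence a function with two bounded derivatives changes by $\I(\mathsf a)$ when its arguments do, if $\mathsf a\lesssim1$.
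\item If $|X|\lesssim\mathsf b$ is determined by the past, then $(X+O_t(\hg\mathsf b))\,\I(\mathsf a)=\I(\mathsf{ab})$.
\end{itemize}

\begin{lemma}\label{lem:mart}
Let $X_t$ and $I_t\in\{0,1\}$ be adapted, with $I_t\Delta X=O_t(\hg Lr)$ for deterministic $L>0$ and $0<r\lesssim1$. Fix $C$. Outside an event of superpolynomially small probability, for all $t',n\le d^C$,
\[
\Big|\sum_{t'\le t<t'+n}I_t(\Delta X-\E_t\Delta X)\Big|\le d^{-\iota/2}L(1+n\gamma r^2).
\]
In particular, suppose that $\E_t\Delta X\asymp\gamma Lr^2$ whenever $I_t=1$. Then, over any $n$ consecutive steps with $I_t=1$, the process increases by $\Theta(n\gamma Lr^2)+o(L)$.
\end{lemma}
\begin{proof}
By Burkholder's and Minkowski's inequalities, the sum has $L^q$ norm at most $C_qd^{-\iota}L\sqrt{n\gamma r^2}$. Apply Markov's inequality with $q$ large, and a union bound.
\end{proof}

\subsection{Computing the gradient at time $t$}

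The superscript $\perp$ denotes the component orthogonal to $e$. Let $p=mF_{11}+2RF_{12}=O(|m|^{\ell-1})$.

\begin{lemma}[Means]\label{lem:mean}
In the tube, $\|\bar g_+\|\lesssim\sqrt{\bar\rho}$, $\|\bar g_-^\perp\|\lesssim BK$, and
\begin{align*}
\ip{\bar g_+}a&=F_1-2\alpha x+O(BH+|m|G),&\ip{\bar g_-}a&=F_{11}x+p\xi-2R\alpha_2x\xi+O(BG),\\
\ip{\bar g_+}e&=-2\alpha_1\xi+O(BH+|m|^\ell),&\ip{\bar g_-}e&=-R\alpha_2\rho+O(B^2+\bar\rho^2).
\end{align*}
Moreover $\ip{\bar g_+}v=x\ip{\bar g_+}a+\xi\ip{\bar g_+}e-2\alpha\rho^\circ+O(\oo\bar\rho)$.
\end{lemma}
\begin{proof}
Write $f^2/4=V^2J(S,V)$, where $J=(\frac12\int_{-1}^1\sigma'(S+tV)\,dt)^2$. The function $J$ is even in $V$, has bounded derivatives, and satisfies $J(S,0)=\sigma'(S)^2$. Let $U_{SS},U_{SV},U_{VV}$ be the expectations of the second derivatives of $V^2J$. Let $[F_i]_\pm$ be the half-sum and half-difference of the values of $F_i$ at the two neurons. Gaussian integration by parts gives
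\begin{equation}\label{eq:stein}
\begin{aligned}
\bar g_-&=[F_1]_-\ws+(2[F_2]_--U_{SS})\,s+(2[F_2]_+-U_{SV})\,v,\\
\bar g_+&=[F_1]_+\ws+(2[F_2]_+-U_{SV})\,s+(2[F_2]_--U_{VV})\,v .
\end{aligned}
\end{equation}
Write $S=Ru$ and $V=\xi u+V_0$, where $V_0$ is centered Gaussian and independent of $u$. Expanding $J$ in $V$,
\[
U_{VV}=2\alpha+O(\rho),\qquad U_{SS}=\alpha_2\rho+O(\xi^2+\rho^2),\qquad U_{SV}=\xi\,(2R\alpha_2+O(\rho)).
\]
For the last identity, $\partial_S\partial_V(V^2J)-2V((\sigma')^2)'(S)$ is odd in $V$ and has $V$-derivative $O(V^2)$. Its mean vanishes if $V$ is replaced by $V_0$, so its mean is $O(|\xi|\rho)$.

At the two neurons, the arguments of $F$ are $(Rm,R^2+\rho)\pm(x+m\xi,2R\xi)$. The displacement is $O(B)$, so \eqref{eq:F} and Taylor's formula give
\begin{gather*}
[F_1]_+=F_1+O(BH),\qquad[F_2]_+=O(|m|^\ell+B^2),\qquad[F_2]_-=O(B^2),\\
[F_1]_-=O(|m|^{\ell-2}B+B^3),\qquad[F_1]_-=F_{11}x+p\xi+O(BH^2).
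\end{gather*}
Substitute into \eqref{eq:stein}, using $\ip\ws a=1-m^2$ and $\ip sa=0$. This gives all claims but the last. For that one write $v=\xi e+xa/(1-m^2)+v^\circ$. The vector $v^\circ$ is orthogonal to $e$ and $\ws$, and $\|v^\circ\|^2=\rho^\circ+O(m^2B^2)$. By \eqref{eq:stein}, $\ip{\bar g_+}{v^\circ}=(-2\alpha+O(\bar\rho))\|v^\circ\|^2$.
\end{proof}

\begin{lemma}[Covariances]\label{lem:cov}
Let $\Sigma=\beta_1\E[u\sigma'(Ru)^2]+\beta_2\alpha_1m$. In the tube,
\[
\E_t\|\zeta_+\|^2=\gamma\eps(\alpha\beta_0+O(\oo)),\quad\E_t\|\zeta_-\|^2\gtrsim\gamma\eps\rho,\quad\E_t[\ip{\zeta_+}e\ip{\zeta_+}a]=\gamma\tau(\Sigma+O(K+m^2)).
\]
\end{lemma}
\begin{proof}
The covariance of $\zeta_\pm$ is $\gamma\tau(\E[(y-f)^2(\sigma_\pm')^2zz^\top]-\bar g_\pm\bar g_\pm^\top)$. In every $L^q$,
\[
(y-f)\sigma'_+=y\sigma'(S)+O(\sqrt\rho),\qquad(y-f)\sigma'_-=y\sigma''(S)V+O(\rho),\qquad\|z\|^2=d+O(\sqrt d).
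\]
Mehler's formula gives $\E[y^2\sigma'(S)^2]=\alpha\beta_0+O(|m|)$, which proves the first claim.

The ratio $\E[y^2\sigma''(S)^2V^2]/\rho$ is a continuous function of $R$ and of the relative position of the unit vectors $\ws,e,v/\|v\|$. It is positive for $|m|<1$, because $\sigma$ is not affine. By compactness it is bounded below in the tube. Since $\|\bar g_-\|^2\lesssim\rho$ and $\rho$ is small, the second claim follows.

For the third, let $\varphi(u)=u\sigma'(Ru)^2$ with $u=\ip ez$. Expand $\E[y^2\mid z]$ in Hermite polynomials and integrate by parts along $a$:
\[
\E[y^2\varphi(u)\ip az]=(1-m^2)\sum_{k\ge0}\frac{\beta_{k+1}\E[\varphi(u)\He_k(u)]}{k!}\,m^k=\Sigma+O(m^2).\qedhere
\]
\end{proof}

\begin{lemma}[Normalization]\label{lem:norm}
In the tube, $\Lambda-1=\I(H)$ and $\psi=O_t(\hg(B+\eps))$. For (P), $\psi=\psi_0+O_t(\gamma G)$, where $\psi_0$ is centered and $\psi_0=\ip{\zeta_+}e+O_t(\nu K)$.
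\end{lemma}
\begin{proof}
For (W) this follows from $\lambda\lesssim\eps$. For (P),
\[
N_{1,2}^2-1=2\gamma\ip{g_-\pm g_+}{s\pm v}+\gamma^2\|g_-\pm g_+\|^2=\I(H)
\]
by Lemma~\ref{lem:mean} and \eqref{eq:noise}. Hence $\Lambda-1=\I(H)$ and $\psi=\ip{\tilde s}{\tilde v}(1+O_t(\hg H))$. Decompose
\[
\ip{\tilde s}{\tilde v}=\ip{\bar s}{\bar v}+\psi_0+\ip{\zeta_-}{\zeta_+},\qquad\psi_0=\ip{\bar s}{\zeta_+}+\ip{\bar v}{\zeta_-}.
\]
As $\xi=0$, Lemma~\ref{lem:mean} shows that $\ip s{\bar g_+}$, $\ip v{\bar g_-}$ and $\ip{\bar g_-}{\bar g_+}$ are $O(G)$. So the first term is $O(\gamma G)$. The last is $O_t(\gamma\eps\sqrt\rho)=O_t(\gamma G)$. The estimate on $\psi_0$ follows from $\|\bar s-e\|+\|\bar v\|\lesssim K$. Finally $\psi_0\,O_t(\hg H)=O_t(\gamma BH)=O_t(\gamma G)$.
\end{proof}

\subsection{A difference equation for $m_t$}

Put $\mathcal E=BG+\tau m^2$, and note that $\tau K\le BG$. Let $\mathbf 1_P$ and $\mathbf 1_W$ indicate the algorithm.

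\begin{lemma}[One step]\label{lem:step}
In the tube, $\Delta m=\I(BK)$, $\Delta\rho^\circ=\I(\bar\rho)$, $\Delta R=\I(\bar\rho)$, and
\begin{align}
\gamma^{-1}\E_t\Delta m&=(F_{11}x+p\xi)/R-2\alpha_2x\xi-\mathbf 1_P\tau\Sigma-\Gamma_t\eps^2m+O(\mathcal E),\label{eq:m}\\
\Delta x&=\gamma(F_1-2\alpha x)+\ip{\zeta_+}a+\I(BH+|m|G),\label{eq:x}\\
\gamma^{-1}\E_t\Delta\rho^\circ&=\alpha(\beta_0\eps-4\rho^\circ)+O(\oo\bar\rho).\label{eq:rho}
\end{align}
Here $0\le\Gamma_t\lesssim1$, and $\Gamma_t\gtrsim1$ if $\vartheta\le\beta_0/8$. For (W), also
\begin{align}
\Delta\xi&=-2\gamma\alpha_1\xi+\ip{\zeta_+}e+\I(BK+|m|^\ell),\label{eq:xi}\\
\gamma^{-1}\E_t\Delta R&=-\lambda R-R\alpha_2\rho^\circ+O(B^2+\oo\bar\rho).\label{eq:R}
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mean} and \eqref{eq:noise}, $\|\tilde v\|=O_t(\sqrt{\bar\rho})$, $\ip{\tilde v}a=x+\I(B)$ and $\ip{\tilde v}e=\xi+\I(B)$.

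\emph{The direction $e$.} By \eqref{eq:upd}, $s'=\Lambda(s+D)$ with $D=\gamma\bar g_-+\zeta_--\psi\tilde v$. Put
\[
Y=D^\perp/(R+\ip De),\qquad\Xi=1-(1+\|Y\|^2)^{-1/2}\asymp\|D^\perp\|^2 .
\]
Then, exactly,
\begin{equation}\label{eq:e}
e'=(1-\Xi)(e+Y),\qquad\Delta m=(1-\Xi)\ip Ya-m\Xi,\qquad R'=\frac{\Lambda(R+\ip De)}{1-\Xi}.
\end{equation}
Lemmas \ref{lem:mean} and \ref{lem:norm}, with \eqref{eq:noise}, give
\[
\ip De=O_t(\hg\bar\rho),\qquad\ip Da=O_t(\hg BK),\qquad\|D^\perp-\zeta_-\|^2=O_t(\gamma(B^2K^2+\eps^3)).
\]
Since $\eps\bar\rho\le\eps^2+B^2K^2$, we get $\Xi=O_t(\gamma(\eps^2+B^2K^2))$. Thus $\E_t\Xi=\gamma(\Gamma_t\eps^2+O(B^2K^2))$ with $0\le\Gamma_t\lesssim1$. If $\vartheta\le\beta_0/8$, then $\rho\ge\rho^\circ\ge\beta_0(\eps-B^2)/8$. The lower bound in Lemma~\ref{lem:cov} then lets us take $\Gamma_t\gtrsim1$.

Next, $(1-\Xi)\ip Ya=\ip Da/R+O_t(\gamma BK\bar\rho)$. Because $\psi_0$ is centered,
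\[
\E_t\ip Da=\gamma\ip{\bar g_-}a-\mathbf 1_P\,\E_t[\psi_0\ip{\zeta_+}a]+O(\gamma BG).
\]
The middle expectation is $\gamma(\tau\Sigma+O(\mathcal E))$ by Lemmas \ref{lem:cov} and \ref{lem:norm}. For (P) we have $R=1+O(\bar\rho)$. This proves \eqref{eq:m}. With \eqref{eq:rel2} it also gives $\Delta m=\I(BK)$.

\emph{The variable $x$ for (P).} Since $\xi'=0$,
\[
x'=\ip{v'}\ws=\Lambda\big(\ip{\tilde v}a+m\ip{\tilde v}e-\psi\ip{\tilde s}\ws\big).
\]
Here $m\ip{\tilde v}e=m\ip{\zeta_+}e+O(\gamma|m|G)$ and $\ip{\tilde s}\ws=Rm+O_t(\hg(BK+|m|\bar\rho))$. By Lemma~\ref{lem:norm}, $\psi\ip{\tilde s}\ws=m\ip{\zeta_+}e+\I(BH+|m|G)$. The terms $m\ip{\zeta_+}e$ cancel, and the factor $\Lambda$ contributes $\I(BH)$. Lemma~\ref{lem:mean} now gives \eqref{eq:x}.

\emph{The variables $\xi$ and $x$ for (W).} We have
\[
\ip{\tilde v}{D^\perp}=\ip{\bar v}{\zeta_-^\perp}+\gamma\ip{\tilde v}{\bar g_-^\perp}+\ip{\zeta_+}{\zeta_-^\perp}.
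\]
The first term is centered and $O_t(\nu\bar\rho)$. The other two are $O_t(\gamma BK)$, because $\eps\lesssim B$. By \eqref{eq:e}, $\ip{\tilde v}{e'-e}=\I(BK)$. Now \eqref{eq:xi} and \eqref{eq:x} follow from Lemma~\ref{lem:mean} and the identities
\[
\xi'=\Lambda\ip{\tilde v}e+\Lambda\ip{\tilde v}{e'-e},\qquad x'=\Lambda\ip{\tilde v}a-m\Lambda\ip{\tilde v}{e'-e}-\xi'\Delta m .
\]

\emph{The variable $\rho^\circ$.} Expand
\[
\|\tilde v\|^2=\rho+2\gamma\ip v{\bar g_+}+\gamma^2\|\bar g_+\|^2+2\ip{\bar v}{\zeta_+}+\|\zeta_+\|^2=\rho+\I(\bar\rho).
\]
Replacing $\tilde v$ by $\tilde v-\psi\tilde s$ adds $O(\psi^2)=O_t(\gamma d^{-2\iota}\bar\rho)$, and the factor $\Lambda^2$ adds $\I(H\bar\rho)$. So $\Delta\rho=\I(\bar\rho)$ and
\[
\gamma^{-1}\E_t\Delta\rho=2\ip v{\bar g_+}+\alpha\beta_0\eps+O(\oo\bar\rho).
\]
The error terms in \eqref{eq:x} and \eqref{eq:xi} are $\I(\oo B)$. Hence $\Delta(x^2+\xi^2)=\I(B^2)$, with conditional mean $2\gamma(x\ip{\bar g_+}a+\xi\ip{\bar g_+}e)+O(\gamma\oo B^2)$. Subtracting, and using the last claim of Lemma~\ref{lem:mean}, gives \eqref{eq:rho}.

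\emph{The radius.} For (P) use $R=\sqrt{1-\rho}$. For (W) use \eqref{eq:e}, with $\E_t\ip De=\gamma\ip{\bar g_-}e$ and $\Xi=O_t(\gamma\oo\bar\rho)$.
\end{proof}

The terms of \eqref{eq:m} that contain $x$ or $\xi$ can be much larger than their time averages. We remove them with a corrector.

\begin{proof}[Proof of Proposition \ref{prop}]
Let $\tilde m=m+\chi_1x+\chi_2\xi+\chi_3x\xi$, where
\[
\chi_1=\frac{F_{11}}{2\alpha R},\qquad\chi_3=\frac{-\alpha_2}{\alpha+\alpha_1-2\gamma\alpha\alpha_1},\qquad\chi_2=\frac{p/R+(1-2\gamma\alpha_1)\chi_3F_1}{2\alpha_1}.
\]
For (P) the terms containing $\xi$ vanish. The coefficients are smooth in $(m,R)$. Moreover $\chi_1,\partial_R\chi_1=O(|m|^{\ell-2})$ and $\chi_2,\partial_R\chi_2=O(|m|^{\ell-1})$. Thus $\tilde m=m+O(BK)$.

By Lemma~\ref{lem:step}, $\Delta\chi_1$ and $\Delta\chi_2$ are $\I(HK)$, and $\Delta\chi_3=\I(\bar\rho)$. Therefore
\begin{equation}\label{eq:corr}
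\Delta\tilde m=\Delta m+\chi_1\Delta x+\chi_2\Delta\xi+\chi_3\Delta(x\xi)+\I(BHK).
\end{equation}
Every term on the right is $O_t(\hg BK)$. The errors in \eqref{eq:x} and \eqref{eq:xi} become $\I(BG)$ when multiplied by $\chi_1$ and $\chi_2$ respectively. For (W), multiply the expressions for $x'$ and $\xi'$ and apply Lemma~\ref{lem:cov}:
\[
\gamma^{-1}\E_t\Delta(x\xi)=-2(\alpha+\alpha_1-2\gamma\alpha\alpha_1)x\xi+(1-2\gamma\alpha_1)F_1\xi+\tau\Sigma+O(\mathcal E).
\]
By the choice of the coefficients, the terms in $x$, $\xi$ and $x\xi$ cancel from the conditional mean of \eqref{eq:corr}. What remains is
\[
\gamma^{-1}\E_t\Delta\tilde m=\frac{F_1F_{11}}{2\alpha R}+(\mathbf 1_W\chi_3-\mathbf 1_P)\,\tau\Sigma-\Gamma_t\eps^2m+O(\mathcal E).
\]
By \eqref{eq:F}, the first term is $A(R)m^{2\ell-3}+O(m^{2\ell-2})$, where
\[
A(R)=\frac{\ell^2(\ell-1)\tilde F(0,R^2)^2R^{2\ell-4}}{2\alpha}.
\]
For (P), replacing $R=1+O(\bar\rho)$ by $1$ costs $O(BG)$ and yields \eqref{eq:const}. For (W), $\sigma'$ is even, so $b_0=0$. Also $\alpha=\frac1{2\pi}(1+2R^2)^{-1/2}$ and $\alpha_2=-\frac1\pi(1+2R^2)^{-3/2}$. Hence $b_1=\chi_3\beta_2\alpha_1\asymp1$.
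\end{proof}

\subsection{From random initialization to the tube}

Let $t_0=\lceil\gamma^{-1}\log^2d\rceil$. At initialization $\xi=0$, both $R^2$ and $\rho$ equal $\frac12+o_\Prob(1)$, and $\sqrt d\,m_0$ converges in law to $\mathcal N(0,1)$.

\begin{lemma}[Pairing]\label{lem:pair}
Uniformly for $t\le t_0$, we have $m_t=m_0+o_\Prob(d^{-1/2})$, $\ip{v_t}\ws=O_\Prob(d^{-1/2})$ and $\frac12-o_\Prob(1)\le R_t^2\le1+o_\Prob(1)$. At time $t_0$, each $Z_i$ is $O_\Prob(1)$.
\end{lemma}
\begin{proof}
Fix a large $C_0$ and a small $c_*>0$, and suppose $|m_0|,|\ip{v_0}\ws|\le C_0d^{-1/2}$. Constants in this proof may depend on $C_0$. Stop the process when one of the following fails:
\[
|m|,\,|\ip v\ws|,\,|\xi|\le2C_0d^{-1/2},\qquad\rho\le\tfrac12+c_*,\qquad R^2\ge\tfrac12-c_*,\qquad R^2+\rho\le1+c_* .
\]
Before stopping, $q:=\ip{w_1}{w_2}=R^2-\rho\ge-2c_*$.

\emph{The reference step.} Consider the update with $\zeta_\pm$, $F$ and $\lambda$ set to zero. We claim that it maps
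\begin{equation}\label{eq:ref}
v\mapsto(1-\gamma\mathsf k)v+O(\gamma|\xi|)s,\quad s\mapsto(1+O(\gamma))s+O(\gamma|\xi|)v,\quad\ip sv\mapsto(1-\gamma\mathsf k')\ip sv,
\end{equation}
with $\mathsf k,\mathsf k'\asymp1$. We also claim that it neither decreases $R^2$ nor increases $R^2+\rho$ by more than $O(\gamma^2+\gamma|\xi|)$.

For (P), $\xi=0$ gives $U_{SV}=0$ in \eqref{eq:stein}, so $s$ and $v$ are only rescaled. The tangential force on $w_1$ is $\mathcal K(q)(w_2-qw_1)$, and symmetrically for $w_2$, where
\[
\mathcal K(q)=\sum_{k\ge1}\frac{c_k^2q^{k-1}}{(k-1)!}\ge\frac{c_1^2}2 .
\]
Thus $\mathsf k=(1+q)\mathcal K(q)+O(\gamma)$. The other claims follow from $\ip sv=0$ and $R^2+\rho=1$.

For (W), let $Q_j=\|w_j\|^2$. The Gaussian kernel of $\sigma$ is $\frac1{2\pi}\arcsin\big(q/\sqrt{(1+Q_1)(1+Q_2)}\big)$ \cite{ss}. Differentiating it, the force on $w_1$ is $\frac1{2\pi}(Pw_2-A_1w_1)$, and symmetrically for $w_2$, where
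\[
P=\big((1+Q_1)(1+Q_2)-q^2\big)^{-1/2},\qquad A_j=\frac{(1+2Q_j)^{-1/2}+qP}{1+Q_j}.
\]
We have $A_1-A_2=O(|\xi|)$ and $A_j+P\asymp1$, which gives the first two parts of \eqref{eq:ref}. To first order in $\gamma$, $Q_j$ changes by
\begin{equation}\label{eq:Q}
\frac\gamma\pi\Big(\frac{qP}{1+Q_j}-\frac{Q_j}{(1+Q_j)\sqrt{1+2Q_j}}\Big).
\end{equation}
The second fraction has derivative $(1+Q_j-Q_j^2)(1+Q_j)^{-2}(1+2Q_j)^{-3/2}\gtrsim1$ in $Q_j$, and $qP\ge-O(c_*)$. By symmetry, the terms of order $\gamma^2$ for $j=1,2$ differ by $O(\gamma^2|\xi|)$. So $Q_1-Q_2=4\ip sv$ contracts as claimed. When $Q_1=Q_2=Q$, the bound $|q|\le Q$ shows that \eqref{eq:Q} is nonpositive and that
\[
(1+Q)(P-A_j)=\sqrt{\frac{1+Q-q}{1+Q+q}}-\frac1{\sqrt{1+2Q}}\ge0 .
\]
These two facts give the claims on $R^2+\rho$ and on $R^2$.

\emph{The true step.} Write $\I_0$ for $\I$ with $\sqrt\gamma$ in place of $\hg$, applied to scalars or vectors. Put $B_0=d^{-(\ell-1)/2}+\sqrt\tau$. The $F$ terms of \eqref{eq:stein} have norm $O(d^{-(\ell-1)/2})$. By \eqref{eq:noise}, the Gram matrix of $(\tilde s,\tilde v)$ differs from its reference value by $\I_0(B_0+\eps)$. The same then holds for $\Lambda$, $\psi$ and the Gram matrix of $(s',v')$.

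The overlaps of $\tilde s$ and $\tilde v$ with $\ws$ differ by $\I_0(B_0)$ from reference values of size $O(d^{-1/2})$. Since $\eps d^{-1/2}\le\sqrt\tau$, \eqref{eq:upd} and \eqref{eq:ref} give
\begin{align*}
\Delta m&=\I_0(B_0+1/d),&\ip{v'}\ws&=(1-\gamma\mathsf k)\ip v\ws+\I_0(B_0+|\xi|d^{-1/2}),\\
\ip{s'}{v'}&=(1-\gamma\mathsf k')\ip sv+\I_0(B_0),&v'&=(1-\gamma\mathsf k)v+\I_0(B_0+\sqrt\eps+|\xi|).
\end{align*}
The equation for $\ip sv$ is trivial for (P), and uses $\eps\lesssim\sqrt\tau$ for (W).

By Doob's inequality, partial sums of $\I_0(\mathsf a)$ terms up to time $t_0$ are uniformly $O_\Prob(\mathsf a\log^2d)$. In a contracting recursion, summation by parts shows that the norm exceeds its initial value by at most twice the largest partial sum. Since $(B_0+1/d)\log^2d=o(d^{-1/2})$, with high probability the process is not stopped before $t_0$, and the first three claims hold.

A recursion $X'=(1-\gamma\mathsf k)X+\I_0(\mathsf a)$ implies $\E_t\|X'\|^2\le(1-c\gamma)\|X\|^2+C\gamma\mathsf a^2$. Apply this to the process killed at the stopping time. First take $X=\ip sv$, which starts at zero, to get $\E\xi^2\lesssim B_0^2$ at all times. Then take $X=\ip v\ws$ and $X=v$. At time $t_0$ we obtain $\xi,x=O_\Prob(B_0)$ and $\rho=O_\Prob(\eps+B_0^2)$. Since $1/(\sqrt d\,|m_{t_0}|)=O_\Prob(1)$, we have $B_0=O_\Prob(B)$, and so $Z_i=O_\Prob(1)$. Finally let $C_0\to\infty$.
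\end{proof}

\begin{lemma}[Confinement]\label{lem:tube}
Fix $\vartheta\in(0,1]$, then a small enough $\eta_0$, and any $C$. Let $t_1=2t_0$. The first three claims of Lemma~\ref{lem:pair} hold up to $t_1$. With high probability the weights are in the tube of width $\vartheta$ at time $t_1$, and up to time $d^C$ they can first leave it only through the constraint on $m$ or on $R$.
\end{lemma}
\begin{proof}
In a tube of any fixed width, Lemma~\ref{lem:step} gives $\Delta B=\I(KB)$ and $\Delta\bar\rho=\I(K\bar\rho)$. It also gives $\Delta(F_1/\alpha)=\I(KB)$, because $F_1/\alpha$ is $m^{\ell-1}$ times a smooth function. With \eqref{eq:x}, \eqref{eq:xi} and \eqref{eq:rho}, this yields
\begin{equation}\label{eq:Z}
\Delta Z_i=O_t(\hg),\qquad\E_t\Delta Z_i=-\gamma(\mathsf k_iZ_i+O(\oo)),\qquad(\mathsf k_1,\mathsf k_2,\mathsf k_3)=(2\alpha,2\alpha_1,4\alpha).
\end{equation}
By Lemma~\ref{lem:pair}, for large $\vartheta_1$ we have $\max_i|Z_i|\le\vartheta_1/2$ at time $t_0$ with probability close to one. Consider the interval $[t_0,t_1]$, up to the exit from the tube of width $\vartheta_1$. There $m$ moves by $O_\Prob(BK\log^2d)=o_\Prob(d^{-1/2})$ and $R$ moves by $o_\Prob(1)$, so $\oo=o(1)$. By \eqref{eq:Z} and Lemma~\ref{lem:mart} with $L=r=1$, each $|Z_i|$ decreases at a linear rate, up to an additive $o(1)$, while it exceeds $\vartheta/4$. So there is no exit, and $\max_i|Z_i|\le\vartheta/2$ at time $t_1$. Now let $\vartheta_1\to\infty$.

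After $t_1$, use \eqref{eq:Z} with the constants of the tube of width one. If $\eta_0$ is small compared with $\vartheta$, the drift points inwards whenever $\vartheta/4\le|Z_i|\le\vartheta$. Lemma~\ref{lem:mart} then keeps $|Z_i|\le\vartheta/2+o(1)$ up to and including the exit time.
\end{proof}

\subsection{From the effective equation to weak recovery}\label{sec:end}

\paragraph{The error terms ---} For a level $L$ with $d^{-1/2}\lesssim L\lesssim\eta_0$, put
\[
r=r(L)=\sqrt\tau+L^{\ell-2}+\eps .
\]
Call $L$ \emph{admissible} if $\eps\lesssim d^{-3\iota}rL\sqrt d$. We claim that in the tube, if $|m|\lesssim L$ and $L$ is admissible, then
\begin{equation}\label{eq:err}
BK\lesssim Lr\,(L^{\ell-2}+d^{-2\iota}),\qquad BG+\tau m^2+m^{2\ell-2}\lesssim(L+o(1))\,Lr^2 .
\end{equation}
Indeed $BK\lesssim L^{\ell-1}K+\omega L^{\ell-2}+\omega\sqrt\eps$. Here $\omega\lesssim d^{-2\iota}L$, and $\omega\sqrt\eps=d^{\iota-1/2}\eps\lesssim d^{-2\iota}Lr$ by admissibility. This is the first bound.

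Next, $H\lesssim r+\omega$ and $\omega(L^{\ell-2}+d^{-2\iota})=o(r)$, so $BHK\lesssim(L+o(1))Lr^2$. The remaining terms are $O(L^2r^2+\omega L^\ell)$. If $L\le d^{-2\iota}$, then $\omega L^\ell\le d^{-\iota}Lr^2$. Otherwise, for finite $\ell$ and small $\iota$, we have $\omega\le L^{\ell-2}$, so $\omega L^\ell\le L^2r^2$. For $\ell=\infty$ this term is absent. This proves \eqref{eq:err}.

At an admissible level, then, $\tilde m-m$ is small compared with $L$, and the error in \eqref{eq:eff} is small compared with $Lr^2$. Also Lemma~\ref{lem:mart} applies to $\tilde m$ with parameters $L$ and $r$. From now on we condition on the state at time $t_1$.

\paragraph{Proof of Theorem \ref{thm:P}(a) ---} In case (i), let $m_*$ be the real root of $\tau b_0+Am^{2\ell-3}$, and let $L_0=d^{-1/2}\vee\tau^{1/(2\ell-3)}$. In the other cases let $m_*=0$ and $L_0=d^{-1/2}$. Comparing exponents, $\kappa>\kappa_c$ implies that for some $c>0$,
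\[
\sqrt\tau+\eps\le d^{-c}L_0^{\ell-2}\ \text{ in cases (i) and (iii)},\qquad\eps\le d^{-c}(\sqrt\tau+L_0^{\ell-2})\ \text{ in case (ii)}.
\]
For instance, the exponent of $\eps$ is below that of $\tau^{(\ell-2)/(2\ell-3)}$ exactly when $\kappa(\ell-1)>2\ell-3$. Take $3\iota<c$. Then all levels $L\gtrsim L_0$ are admissible. Also $\kappa>3/2$ in every case, so the tube constraint on $m$ is just $|m|\le\eta_0$. The constraint on $R$ is automatic for (P).

Let $X=\pm(\tilde m-m_*)$, with the sign that makes $X_{t_1}\ge0$. The limit law of $\sqrt d\,m_0$ has no atoms, so $X_{t_1}=\Theta_\Prob(L_0)$. Fix a large $C_0$ and restrict to the event $X_{t_1}/L_0\in[1/C_0,C_0]$. For $L\ge X_{t_1}$ and $X\in[L/2,4L]$, \eqref{eq:eff} and \eqref{eq:err} give
\begin{equation}\label{eq:drift}
\E_t\Delta X\asymp\gamma L\,r(L)^2 .
\end{equation}
In case (i) this follows from
\[
\pm(\tau b_0+Am^{2\ell-3})=\pm A(m^{2\ell-3}-m_*^{2\ell-3})\asymp L(L+|m_*|)^{2\ell-4}.
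\]
In case (ii), both $\tau b_1m$ and $Am^{2\ell-3}$ point away from zero. In case (iii), $Am^{2\ell-3}$ dominates. The constants depend on $C_0$ only at levels $L=O(|m_*|)$, where the relative errors are $o(1)$. So $\eta_0$ can be chosen independently of $C_0$.

By Lemmas \ref{lem:mart} and \ref{lem:tube}, until $|m|$ reaches $\eta_0$, the process $X$ moves from each level $L=2^kX_{t_1}$ to $2L$ in $\Theta(1/(\gamma r(L)^2))$ steps, without falling to $L/2$. In the tube,
\[
\ip{w_j}\ws/\|w_j\|=m(1+O(\oo))+O(\omega).
\]
So for $\eta\le\eta_0/4$, the time $t_\eta$ occurs in the tube, with $\eta/2\le|m|\le2\eta$. Hence $\gamma(t_\eta-t_1)\asymp\sum_Lr(L)^{-2}$, summed over the dyadic levels from $X_{t_1}$ to $\eta$.

In cases (i) and (iii) this sum is of order $L_0^{-(2\ell-4)}=\T$. In case (ii), $r(L)^2\asymp\tau+L^{2\ell-4}$. The sum is then of order $\tau^{-1}\log d$ if $\kappa<\ell-2$, and $d^{\ell-2}$ otherwise. As $\gamma t_1=o(\T)$, this gives $t_\eta=\Theta_\Prob(\T/\gamma)$.

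For the risk, $\mathcal R-\beta_0/2=-2[F]_-+2\E[V^2J]$. The expansions in the proof of Lemma~\ref{lem:mean} give $[F]_-=F_1x+O(\oo B^2)$ and $\E[V^2J]=\alpha\rho+O(\xi^2+\rho^2)$. At time $t_\eta$ we have $x=F_1/(2\alpha)+O(\vartheta B)$ and $\rho=x^2+O(\vartheta B^2)+o(1)$. Thus
\[
\mathcal R-\frac{\beta_0}2=-\frac{F_1^2}{2\alpha}+O\big((\vartheta+\eta_0)B^2\big)+o(1).
\]
Since $|F_1|\asymp B\asymp\eta^{\ell-1}$, the bound follows by taking $\vartheta$, and then $\eta_0$, small.

\paragraph{Proof of Theorem \ref{thm:P}(b) ---} Let $L=d^c(d^{-1/2}\vee\tau\eps^{-2})$ in case (i), and $L=d^{c-1/2}$ otherwise. Note that $\tau\eps^{-2}=1/(\eps d)\asymp d^{\kappa-2}$. For small $c>0$, the condition $1<\kappa<\kappa_c$ gives $L\to0$, $L\eps=o(d^{-1/2})$, and
\[
\text{(i) }\ \tau+L^{2\ell-3}=o(\eps^2L),\qquad\text{(ii) }\ \tau+L^{2\ell-4}=o(\eps^2),\qquad\text{(iii) }\ L^{2\ell-4}=o(\tau+\eps^2).
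\]
Take $3\iota<c$. Then $L$ is admissible, because $L\sqrt d\ge d^c$.

When $|\tilde m|\in[L,2L]$, \eqref{eq:eff} and \eqref{eq:err} show that the drift points towards zero and has size of order $\gamma Lr^2$. It is dominated by $-\Gamma_t\eps^2m$ in cases (i) and (ii), and by $(\tau b_1-\Gamma_t\eps^2)m$ in case (iii). At time $t_1$ we have $|\tilde m|=o_\Prob(L)$. By Lemmas \ref{lem:mart} and \ref{lem:tube}, with high probability the weights stay in the tube, with $|\tilde m|<2L$, for $d^C$ steps. Hence $t_\eta>d^C$.

\paragraph{Proof of Theorem \ref{thm:P}(c) ---} Here $L_0=\tau^{1/(2\ell-3)}\gg d^{-1/2}$ and $L_0r(L_0)^2\sim\tau$. Measure time in units of $L_0/(\gamma\tau)=\T/\gamma$ steps. The process $\tilde m/L_0$ starts at $o_\Prob(1)$. By \eqref{eq:eff}, \eqref{eq:err}, Lemma~\ref{lem:mart} and Gr\"onwall's inequality, it converges to the solution of
\[
\dot{\mathsf x}=b_0+A\mathsf x^{2\ell-3},\qquad\mathsf x(0)=0,
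\]
until $|\mathsf x|$ reaches any fixed value $C_2$. By \eqref{eq:drift}, the remaining time to $t_\eta$ is $O(C_2^{-(2\ell-4)})$ in these units. Let $C_2\to\infty$. \qed

\paragraph{Proof of Theorem \ref{thm:W} ---} The function
\[
\mathcal V(R)=\frac{\beta_0}{4\pi}(1+2R^2)^{-3/2}-\lambda_0
\]
is decreasing, positive at zero and eventually negative. Choose $R_-<\frac14$ and $R_+>4$ with $\mathcal V(2R_-)>0>\mathcal V(R_+/2)$.

We have $b_0=0$, $b_1\asymp1$ and $\eps\le d^{-c}\sqrt\tau$ for some $c>0$. So the argument for case (ii) of Theorem~\ref{thm:P}(a) applies as long as $R\in[R_-,R_+]$. It remains to show that $R$ does not leave this interval before $t_\eta$.

Up to the exit, $O(1/(\gamma r(L)^2))$ steps are spent at each dyadic level $L$. At that level $m^{2\ell-2}\lesssim L^2r^2$ and $\bar\rho^2\lesssim r^2$. Summing over the levels,
\[
\gamma\sum_tm_t^{2\ell-2}\lesssim\eta_0^2,\qquad\gamma\sum_t\bar\rho_t^2\lesssim\log d .
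\]
Since $\Delta R=O_t(\hg\bar\rho)$, the martingale part of $R$ has predictable quadratic variation $O(d^{-2\iota}\log d)$ with high probability. It is therefore uniformly $o_\Prob(1)$. By \eqref{eq:R} and $|Z_3|\le\vartheta$,
\[
\gamma^{-1}\E_t\Delta R=\eps\big(R\,\mathcal V(R)+O(\vartheta+\eta_0)+o(1)\big)+O(m^{2\ell-2}).
\]
For small $\vartheta$ and $\eta_0$, the first term is positive on $[R_-,2R_-]$ and negative on $[R_+/2,R_+]$. During any stay in one of these intervals, $R$ thus moves outwards by at most $O(\eta_0^2)+o_\Prob(1)$. At time $t_1$ it lies between the two intervals, so for small $\eta_0$ it crosses neither. \qed

\end{document}
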